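# The price of rounding in distributionally robust simple integer recourse with many moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In simple integer recourse, rounding up a shortage costs about half a unit when demand has a known, widely spread density. It can cost a full unit when only the mean and support are known. We ask how many moments it takes to pass from one value to the other. The adversary must match the first $d$ moments of a reference distribution of scale $\sigma$. This distribution is either normal, or has a continuous density on an interval that is positive inside and vanishes at most polynomially at the ends. For decisions in the bulk of the distribution, we derive the exact asymptotic excess of the worst-case cost over the reference cost as $d,\sigma\to\infty$ at any relative rate, apart from a discrete set of critical ratios in the normal case. For normal demand the price of rounding is a staircase with values $1,\frac34,\frac23,\frac58,\dots$ and jumps at $d\sim 2\pi^2k^2\sigma^2$, $k=1,2,\dots$. In the same setting, we determine when an explicit convex function approximates the worst-case cost with vanishing absolute error.

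## 1 Introduction

### Background

A two-stage distributionally robust program with simple integer recourse (SIR) and separate ambiguity sets for its components can be written as

$$\min_{x,z}\Big\{c^\top z+\sum_{j=1}^n\sup_{\mathbb P\in\mathcal P_j}\mathbb E_{\mathbb P}[v_j(\tilde\xi_j-x_j)]:\ z\in Z,\ x=Tz\Big\}.\tag{1}$$

We study one component and drop the index $j$. Its second-stage cost is

$$v(t)=q\lceil t_+\rceil+r\lceil(-t)_+\rceil,\qquad q,r\ge0,\quad q+r>0,$$

and the continuous counterpart is $v_0(t)=qt_++r(-t)_+$.

The case of a known distribution goes back to Louveaux and van der Vlerk [9]. For a regular, widely spread density, the expected cost is close to that of continuous recourse with shortage and surplus shifted by one half. This is one outcome of the theory of convex approximations [5, 12].

Xie and Ahmed [16] introduced the distributionally robust SIR (DR-SIR) function. They computed it for $q=1$, $r=0$, given a support $[L,U]$ with integer endpoints and a mean $\mu\in[L+1,U-1]$. For $x\le L$ their formula gives $\mu-x+1$, whereas continuous recourse costs $\mu-x$. The adversary collects a whole unit by placing demand just above the points of $x+\mathbb Z$.

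Prescribing more moments must eventually prevent this. *How many moments are needed, and how does the price of rounding fall from one to one half?*

We know of no earlier answer. The closest work on DR-SIR after [16] is by van Beesten, Romeijnders and Morton [1], who obtain convex models by restricting the distributions that the adversary may use. General estimates of the distance between distributions with equal moments give upper bounds. For instance, the Wasserstein estimate in [6] bounds the excess cost by $O(1+(U-L)/d)$ when $d$ moments are known.

For continuous recourse, the problem is dual to one-sided polynomial approximation of $t_+$. On an interval, its order was bounded by Freud [3], and truncated powers were studied further in [11]. Moments of distributions on a grid arise in positive quadrature [15], in bounded independence [2], and in robust search [10]. These works do not determine the rounding cost.

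### Contributions

Let $\mathbb P_0$ be a reference distribution. Let $\mathcal P_d$ consist of all probability distributions on the support of $\mathbb P_0$ whose first $d$ moments exist and agree with those of $\mathbb P_0$. We compare

$$f_d(x)=\sup_{\mathbb P\in\mathcal P_d}\mathbb E_{\mathbb P}[v(\tilde\xi-x)]\qquad\text{and}\qquad\psi(x)=\mathbb E_{\mathbb P_0}[v(\tilde\xi-x)].$$

Our results are asymptotic, with both $d$ and the scale $\sigma$ of $\mathbb P_0$ tending to infinity. They concern normal or regular bounded demand and decisions in the bulk, and they exclude the jump points of the normal case. Assumptions (A1)–(A3) below make this precise.

- We determine $f_d-\psi$ up to a factor $1+o(1)$. It is the sum of two explicit terms, one caused by the kink of $v_0$ and one by rounding. The first is in the tradition of [3, 7, 11]. The main new points are the rounding term and the fact that the two terms add.
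- We give an explicit continuous simple recourse function with shifted demand, and we characterize when it approximates $f_d$ with error $o(1)$. The shift runs from the value $1$ of [16] to the value $\frac12$ of [12]. For normal demand it stays at $1$ until $d$ reaches about $2\pi^2\sigma^2$.

## 2 Asymptotic Expression

### Main Result

The costs $q,r$ are fixed, and we assume the following.

**(A1)** Under $\mathbb P_0$ we have $\tilde\xi=m+\sigma\tilde\zeta$, where $\tilde\zeta$ has a fixed density $\rho$ with support $I$, of one of two types.

- *Bounded case:* $I=[-1,1]$, $\rho$ is continuous on $I$, and $\rho(u)\ge c_0(1-u^2)^a$ for some $c_0>0$, $a\geq0$. We write $[L,U]=[m-\sigma,m+\sigma]$.
- *Normal case:* $I=\mathbb R$ and $\rho$ is the standard normal density.

**(A2)** Along a sequence of instances, $d\to\infty$ and $\sigma\to\infty$. In the normal case, no positive integer is a limit point of $\sqrt{d/(2\pi^2\sigma^2)}$.

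**(A3)** The ratio $(x-m)/\sigma$ lies in a fixed compact subset of the interior of $I$.

Let $p$ be the density of $\mathbb P_0$. Define

$$h(\xi)=\begin{cases}\dfrac{2\pi}{d}\sqrt{(\xi-L)(U-\xi)},&\text{bounded case},\\[2mm] \pi\sigma\sqrt{2/d},&\text{normal case},\end{cases}\qquad\qquad g(h)=\frac1{2\lceil1/h\rceil},$$

with $g(0)=0$. The function $g$ is nondecreasing. The proof shows that $h(\xi)$ is the smallest lattice spacing that $d$ moments can detect near $\xi$.

**Theorem 1.** *Under Assumptions (A1)–(A3), uniformly in $x$,*

$$f_d(x)-\psi(x)=(1+o(1))\big(K(x)+R(x)\big),\tag{2}$$

*where*

$$K(x)=\frac{q+r}{24}\,p(x)h(x)^2,\qquad R(x)=q\int_{\xi>x}g(h(\xi))\,d\mathbb P_0+r\int_{\xi<x}g(h(\xi))\,d\mathbb P_0 .$$

### Proof of Theorem 1

The proof has six steps. Steps (ii) and (iii) locate the frequency up to which the moments control a distribution. Steps (v) and (vi) use this to prove matching upper and lower bounds.

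**(i) Reductions.** Take $m=0$ and view each distribution as the law of $\tilde\zeta=\tilde\xi/\sigma$. Throughout, $u$ denotes a value of $\tilde\zeta$, and $t=\sigma u-x$. Put

$$(\tau,w(u))=\begin{cases}(d,\sqrt{1-u^2}),&\text{bounded case},\\(\sqrt{2d},1),&\text{normal case},\end{cases}$$

$$\lambda=\sigma/\tau,\qquad\Lambda=\min\{1,\lambda\},\qquad H(u)=h(\sigma u)=2\pi\lambda w(u).$$

By the subsequence principle, it suffices to prove (2) along sequences with $x/\sigma\to u_0\in\operatorname{int}I$ and $\lambda\to\lambda_0\in[0,\infty]$.

Write $K=K(x)$, $R=R(x)$ and $S=K+R$. Since $\frac14\min\{1,h\}\le g(h)\le\frac12\min\{1,h\}$,

$$K\asymp\sigma/\tau^2=\lambda^2/\sigma,\qquad R\asymp\Lambda,\qquad g(4\pi\lambda)\le2\pi\Lambda.\tag{3}$$

In particular, errors of size $O(\sigma\tau^{-3})$ or $o(\Lambda)$ are $o(S)$.

Let $\kappa(u)=q$ for $u>u_0$ and $\kappa(u)=r$ otherwise, and set $R_\theta=\int\kappa\,g(\theta H)\rho\,du$. We claim that

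$$\lim_{\theta\to1}\ \limsup\,|R_\theta-R|/\Lambda=0.\tag{4}$$

Clearly $R=R_1+o(\Lambda)$. For $\theta$ near 1, the functions $g(\theta H)/\Lambda$ are uniformly bounded. They converge almost everywhere to

$$\pi\theta w\ \ (\lambda_0=0),\qquad \frac{g(2\pi\theta\lambda_0w)}{\min\{1,\lambda_0\}}\ \ (0<\lambda_0<\infty),\qquad \frac12\ \ (\lambda_0=\infty),$$

and for almost every $u$ the limit is continuous at $\theta=1$. For the middle case, note that $g$ jumps only at $1,\frac12,\frac13,\dots$. These values are met at countably many $u$ in the bounded case, and are avoided by (A2) in the normal case. Dominated convergence gives (4).

Below, $\delta\in(0,\frac14)$ is fixed and small, $A>0$ is arbitrary, and $\epsilon(\delta)$ denotes any quantity that is constant along the sequence and tends to zero with $\delta$. Implied constants may depend on $\delta$, $A$ and fixed cutoff functions. They do not depend on the instance, distribution, frequency, polynomial or lattice. We write $\widehat F(s)=\int F(u)e^{-isu}du$.

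We twice use the nonstationary phase estimate, which follows from repeated integration by parts. Suppose $\chi$ is a fixed smooth function of compact support, and a real phase $\Phi$ satisfies $|\Phi'|\asymp Y\geq 1$ and $\Phi^{(j)}=O(Y)$ for each $j\ge1$ on that support. Then $\int\chi e^{i\Phi}=O(Y^{-A})$. The same holds on the circle.

**(ii) The moments fix low frequencies.** Let $\mathbb P\in\mathcal P_d$ and $\Delta=\mathbb P-\mathbb P_0$. Let $\chi$ be a fixed smooth function which, like each of its derivatives, is $O(1+|u|)$. We claim that

$$\int\chi(u)e^{i\omega u}\,d\Delta=O(\tau^{-A})\quad\text{if }|\omega|w\le(1-\delta)\tau\text{ on }I\cap\operatorname{supp}\chi.\tag{5}$$

*Case 1: bounded.* We may assume that $\chi$ does not vanish identically on $I$, so $\omega=O(d)$. Consider the $k$th Fourier coefficient of $\chi(\cos\vartheta)e^{i\omega\cos\vartheta}$, where $|k|>d$. Its phase $\omega\cos\vartheta-k\vartheta$ has derivative of modulus at least $\delta|k|$ on the support. The coefficient is therefore $O(|k|^{-A-1})$.

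The Fourier partial sum of order $d$ is even, hence a polynomial of degree at most $d$ in $u=\cos\vartheta$. It approximates $\chi e^{i\omega u}$ within $O(d^{-A})$ on $I$ and is annihilated by $\Delta$.

*Case 2: normal.* We use a residual estimate familiar from the Lanczos method for the exponential (see [8]). Let $P_k$ be the orthonormal Hermite polynomials for $\rho$, so that $uP_k=\sqrt{k+1}P_{k+1}+\sqrt kP_{k-1}$. With $\ell=\lfloor d/2\rfloor$, the polynomials $P_0,\dots,P_\ell$ are also orthonormal in $L^2(\mathbb P)$. Set

$$a_k(s)=e^{-s^2/2}\frac{(is)^k}{\sqrt{k!}},\qquad W_s=\sum_{k<\ell}a_k(s)P_k.$$

From $a_k'=i(\sqrt k\,a_{k-1}+\sqrt{k+1}\,a_{k+1})$ we get

$$\partial_sW_s-iuW_s=i\sqrt\ell\,(a_\ell P_{\ell-1}-a_{\ell-1}P_\ell).$$

Since $W_0=1$, integrating $\partial_s(e^{-isu}W_s)$ gives

$$\|W_s-e^{isu}\|_{L^2(\mathbb P)}\le\sqrt\ell\int_0^{|s|}\big(|a_\ell|+|a_{\ell-1}|\big).\tag{6}$$

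Moreover, $k!\ge(k/e)^k$ implies

$$|a_k(s)|^2\le(ye^{1-y})^k,\qquad y=s^2/k.\tag{7}$$

If $|2s|\le(1-\delta/2)\tau$, then $y\le1-\delta/2$ for $k\in\{\ell-1,\ell\}$ and large $d$. Thus (6) is exponentially small in $d$, for $\mathbb P_0$ as well as for $\mathbb P$. The polynomial $W_s^2$ is annihilated by $\Delta$. Hence $\int e^{2isu}d\Delta$ is exponentially small in this range.

Now let $\chi_\tau(u)=\chi(u)\chi_*(u/\tau)$, where $\chi_*\in C_c^\infty$ equals 1 on $[-1,1]$. Replacing $\chi$ by $\chi_\tau$ in (5) costs $O(\tau^{-A})$, by Markov's inequality for a fixed large even moment. Also, $\widehat{\chi_\tau}(s)=O(\tau^2(1+|s|)^{-j})$ for every $j$. By Fourier inversion,

$$\int\chi_\tau e^{i\omega u}d\Delta=\frac1{2\pi}\int\widehat{\chi_\tau}(s)\Big(\int e^{i(\omega+s)u}d\Delta\Big)ds .$$

The inner integral is exponentially small for $|s|\le\delta\tau/2$, and has modulus at most 2 elsewhere. This proves (5).

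We record one consequence. Let $\chi\in C_c^\infty(\operatorname{int}I)$ be nonzero. Let $F$ be entire of exponential type at most $\omega$, where $\omega w\le(1-\delta)\tau$ on $\operatorname{supp}\chi$. Then

$$\int\frac{|F(u)|}{1+u^4}du=O(\sigma)\quad\Longrightarrow\quad\int\chi F\,d\Delta=O(\sigma\tau^{-3}).\tag{8}$$

Indeed, let $b(u)=(\sin\varepsilon u/\varepsilon u)^4$, with $\varepsilon$ fixed so that $b>0$ on $\operatorname{supp}\chi$. The transform $\widehat{bF}$ is $O(\sigma)$. By the Paley–Wiener theorem it vanishes outside $[-\omega-4\varepsilon,\omega+4\varepsilon]$, an interval of length $O(\tau)$. Apply Fourier inversion to $bF$, and then (5) with $\chi/b$, $\delta/2$ and $A=4$.

**(iii) The moments leave high frequencies free.** Let $\chi\in C_c^\infty(\operatorname{int}I)$ be nonzero, let $Q$ be a polynomial of degree at most $d$, and write $\|Q\|_\rho=\int|Q|\rho$. We claim that

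$$\widehat{\chi Q}(\omega)=O(|\omega|^{-A})\|Q\|_\rho\quad\text{if }|\omega|w\ge(1+\delta)\tau\text{ on }\operatorname{supp}\chi.\tag{9}$$

Note that the condition implies $|\omega|\ge\tau$.

*Case 1: bounded.* Write $Q=\sum_{k\le d}b_k\cos(k\arccos u)$, where $|b_k|\le2\max_I|Q|$. On the support, the phases $-\omega u\pm k\arccos u$ have derivatives of modulus at least $\delta|\omega|/(1+\delta)$. Hence $\widehat{\chi Q}(\omega)=O(d|\omega|^{-A})\max_I|Q|$ for every $A$.

By the Markov inequality $\max_I|Q'|\le d^2\max_I|Q|$, there is a subinterval of $I$ of length $1/(2d^2)$ on which $|Q|\ge\frac12\max_I|Q|$. On its middle half, $1-u^2\ge1/(8d^2)$. Thus (A1) gives $\max_I|Q|=O(d^{2+2a})\|Q\|_\rho$, and (9) follows.

*Case 2: normal.* Let $\phi_k$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. We use three classical facts [4, 13]: $|\phi_k|\le1$, $\widehat{\phi_k}=\sqrt{2\pi}(-i)^k\phi_k$, and Mehler's formula

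$$\sum_{k\ge0}y^k\phi_k(s)^2=\frac{1}{\sqrt{\pi(1-y^2)}}\exp\Big(-\frac{1-y}{1+y}s^2\Big),\qquad0<y<1.$$

The function $Q\rho$ is a combination of $\phi_0,\dots,\phi_d$, with coefficients of modulus at most $\|Q\|_\rho$. Therefore

$$|\widehat{Q\rho}(s)|\le\frac{\sqrt{2\pi}\,\|Q\|_\rho}{(\pi(1-y^2))^{1/4}}\exp\Big(-\frac{1-y}{1+y}\cdot\frac{s^2}2\Big)\sum_{k\le d}y^{-k/2}.\tag{10}$$

Take $y=e^{-2\varepsilon}$, with $\varepsilon$ so small that $\tanh\varepsilon>\varepsilon/(1+\delta/2)^2$. For $|s|\ge(1+\delta/2)\sqrt{2d}$, the bound is then $O(e^{-c_1s^2})\|Q\|_\rho$ with $c_1>0$.

Now $2\pi\widehat{\chi Q}(\omega)=\int\widehat{\chi/\rho}(\omega-s)\widehat{Q\rho}(s)\,ds$. The bound just obtained applies where $|s-\omega|\le\delta|\omega|/4$. Elsewhere, use $|\widehat{Q\rho}|\le\|Q\|_\rho$ and the rapid decay of $\widehat{\chi/\rho}$. This proves (9).

We can now move parts of $\mathbb P_0$ onto lattices. Fix nonnegative $\chi_0,\dots,\chi_N\in C_c^\infty(\operatorname{int}I)$ with $\sum_j\chi_j\le(1-\delta)\rho$. Let $\Gamma_j$ be any translate of $\eta_j\mathbb Z$, where

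$$0<\sigma\eta_j\le\min_{\operatorname{supp}\chi_j}H/(1+\delta).\tag{11}$$

Define signed measures $\nu_j$ by

$$\int F\,d\nu_j=\eta_j\sum_{u\in\Gamma_j}\chi_j(u)F(u)-\int\chi_jF\,du.$$

By (11), estimate (9) applies to every nonzero multiple of $2\pi/\eta_j$. Poisson summation gives $\sum_j\int Q\,d\nu_j=O(\tau^{-3})\|Q\|_\rho$.

We remove this error by duality, a standard device in moment matching (compare [10]). By the Hahn–Banach theorem in $L^1(\rho)$, there is a real function $\gamma$ with $\|\gamma\|_\infty=O(\tau^{-3})$ such that $\sum_j\int Q\,d\nu_j=\int Q\gamma\rho$ for all $Q$ of degree at most $d$. The measure $(1-\gamma)\rho\,du+\sum_j\nu_j$ has the correct moments of orders $0,\dots,d$. It is nonnegative once $\|\gamma\|_\infty\le\delta$, so it then belongs to $\mathcal P_d$. Since $\int v(t)\rho\,du=O(\sigma)$,

$$f_d(x)-\psi(x)\ge\sum_j\int v(t)\,d\nu_j-O(\sigma\tau^{-3}).\tag{12}$$

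**(iv) Majorants.** We quote three results from extremal Fourier analysis. All inequalities hold on the real line.

(a) (Beurling; see [14].) There is an entire function $B\ge\mathbf 1_{(0,\infty)}$ of exponential type $2\pi$ with $\int(B-\mathbf 1_{(0,\infty)})=\frac12$.

(b) (Vaaler [14].) For each integer $n\ge1$ there is a 1-periodic trigonometric polynomial $V_n(t)\ge\lceil t\rceil-t$ of degree at most $n-1$ and mean $\frac12+\frac1{2n}$.

(c) (Littmann [7].) There is an entire function $M(t)\ge t_+$ of exponential type $2\pi$ with $\int(M(t)-t_+)\,dt=\frac1{24}$.

We apply them through an elementary inequality. If $\chi\ge0$ and $F\ge\varphi$ on $I\cap\operatorname{supp}\chi$, then

$$\int\chi\varphi\,d\Delta\le\int\chi(F-\varphi)\rho\,du+\int\chi F\,d\Delta.\tag{13}$$

We also need an averaging bound. Let $\chi\geq0$ be fixed, bounded and continuous, and let $D\ge0$ be 1-periodic with mean $\bar D$. Uniformly in $D$,

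$$\int\chi(u)D(t)\rho(u)\,du\le\bar D\Big(\int\chi\rho+o(1)\Big).\tag{14}$$

This holds because the left side is at most $\bar D$ times an upper Riemann sum of $\chi\rho$ with mesh $1/\sigma$.

**(v) Upper bound.** Take $\delta$ so small that $E_0=[u_0-\delta,u_0+\delta]\subset\operatorname{int}I$. Let $E=E_0$ in the normal case, and $E=E_0\cup\{1-\delta\le|u|\le1\}$ in the bounded case. Then $\mathbb P_0(E)\le\epsilon(\delta)$.

Choose smooth nonnegative functions $\chi_0,\dots,\chi_N$, each with bounded derivatives of all orders and not identically zero on $I$, whose sum is 1 on $I$. Writing $I_j=I\cap\operatorname{supp}\chi_j$, we arrange that:

- $\operatorname{supp}\chi_0\subseteq E_0$;
- for $j\ge1$, the set $I_j$ lies strictly on one side of $u_0$;
- for $j\ge1$, either $I_j\subseteq E$ or $\max_{I_j}w\le(1+\delta)\min_{I_j}w$.

Put $h_j=\max_{I_j}H/(1-\delta)\le4\pi\lambda$. Then (5) applies to $\chi_j$ whenever $|\omega|\le2\pi\sigma/h_j$.

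Suppose $j\ge1$ and $I_j$ lies to the right of $u_0$. Eventually $v(t)=q\lceil t\rceil$ on $I_j$. Use (13) with $F=q(t+V_n(t))$ and $n=\lceil1/h_j\rceil$.

Since $n-1<1/h_j$, estimate (5) applies to every frequency of $V_n(\sigma u-x)$. There are $O(\tau)$ of them, and the coefficients have modulus at most 1 because $V_n$ is nonnegative with mean at most 1. The term $t$ is handled by (5) for $\chi_j$ and $u\chi_j$ with $\omega=0$. Thus $\int\chi_jF\,d\Delta=O(\sigma\tau^{-3})$. The periodic function $t+V_n(t)-\lceil t\rceil$ has mean $1/(2n)=g(h_j)$, so (14) yields

$$\int\chi_jv(t)\,d\Delta\le g(h_j)\int\kappa\chi_j\rho+o(S).\tag{15}$$

Replacing $t$ by $-t$ gives (15) for the pieces to the left of $u_0$.

For $j=0$, consider the shortage term $\lceil t_+\rceil$. The surplus term is symmetric.

*Case 1: $\lambda_0>0$.* Take $F=h_0M((t+1)/h_0)$. We have

$$0\le(t+1)_+-\lceil t_+\rceil\le1,\qquad F\ge(t+1)_+,\qquad\int\big(F-(t+1)_+\big)du=\frac{h_0^2}{24\sigma}.$$

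As a function of $u$, $F$ has type $2\pi\sigma/h_0$ and satisfies the hypothesis of (8). Hence

$$\int\chi_0\lceil t_+\rceil\,d\Delta\le\mathbb P_0(E)+\frac{h_0^2}{24\sigma}\max_{E_0}\rho+o(S)\le\frac{p(x)h(x)^2}{24}+\epsilon(\delta)S+o(S).$$

The last step uses the continuity of $\rho$ and $w$ at $u_0$, and that $S$ is bounded away from zero.

*Case 2: $\lambda_0=0$.* Eventually $|t|\le\sigma$ on $E_0$, so there $\lceil t_+\rceil=\sum_{0\le k\le\sigma}\mathbf 1\{t>k\}$. Take $F=\sum_{0\le k\le\sigma}B((t-k)/h_0)$, to which (8) again applies. On $E_0$,

$$0\le F-\lceil t_+\rceil\le\sum_{k\in\mathbb Z}(B-\mathbf 1_{(0,\infty)})\Big(\frac{t-k}{h_0}\Big).$$

The right side is 1-periodic with mean $h_0/2\le2\pi\lambda$. By (13), (14) and (3), $\int\chi_0\lceil t_+\rceil\,d\Delta\le\epsilon(\delta)S+o(S)$.

In both cases, $\int\chi_0v(t)\,d\Delta\le K+\epsilon(\delta)S+o(S)$.

It remains to sum (15). By (3), the pieces contained in $E$ contribute at most $\epsilon(\delta)S+o(S)$. On the other pieces, $h_j\le\theta H$ with $\theta=(1+\delta)/(1-\delta)$, so they contribute at most $R_\theta+o(S)$. All estimates are uniform in $\mathbb P$. By (4),

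$$f_d(x)-\psi(x)\le(1+\epsilon(\delta)+o(1))S.\tag{16}$$

**(vi) Lower bound.** Choose new functions $\chi_0,\dots,\chi_N\in C_c^\infty(\operatorname{int}I)$ with $0\le\chi_j\le(1-\delta)\rho$, whose supports $I_j$ are disjoint intervals, such that:

- $I_0\subseteq E_0$ and $\chi_0(u_0)=(1-2\delta)\rho(u_0)$;
- $\max_{I_j}w\le(1+\delta)\min_{I_j}w$ for all $j$;
- $\int(\rho-\sum_{j\ge1}\chi_j)\le\epsilon(\delta)$.

This is possible because $\rho$ and $w$ are continuous and positive on $\operatorname{int}I$. Put $h_j=\min_{I_j}H/(1+\delta)$ and $G_j(t)=\sigma^{-1}\chi_j((x+t)/\sigma)$. Then $G_j$ is supported where $t=O(\sigma)$, and $G_j^{(k)}=O(\sigma^{-k-1})$.

Suppose $j\ge1$ and $I_j$ lies to the right of $u_0$. Let $n=\lceil1/h_j\rceil$, and use the lattice $t\in\varepsilon+\frac1n\mathbb Z$, which satisfies (11). Since (12) is uniform in the shift, we may let $\varepsilon\downarrow0$. Then $\int v(t)\,d\nu_j$ tends to

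$$q\sum_{k\ge0}(k+1)\Big[\frac1n\sum_{l=0}^{n-1}G_j\Big(k+\frac ln\Big)-\int_k^{k+1}G_j\Big].\tag{17}$$

By the error bound for the trapezoidal rule, the bracket equals

$$\frac{G_j(k)-G_j(k+1)}{2n}+O(\sigma^{-3}n^{-2}).$$

Only indices $k=O(\sigma)$ contribute. After summation by parts, (17) becomes

$$\frac q{2n}\sum_{k\geq 0}G_j(k)+O\Big(\frac1{\sigma n^2}\Big)=g(h_j)\Big(\int\kappa\chi_j+o(1)\Big).$$

The reflected lattice gives the same final expression for pieces to the left of $u_0$. On $I_j$ we have $h_j\ge\theta H$ with $\theta=(1+\delta)^{-2}$. By (3) and (4), the pieces $j\ge1$ together contribute at least $R-\epsilon(\delta)S-o(S)$.

For $j=0$ there are again two cases.

*Case 1: $\lambda_0>0$.* Use the lattice $t\in h_0(\mathbb Z+\frac12)$, which satisfies (11). Let $\Phi(t)=tG_0(t)$, so that $\int|\Phi'''|=O(\sigma^{-2})$. The Euler–Maclaurin formula for the midpoint rule gives

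$$\int t_+\,d\nu_0=h_0\sum_{k\ge0}\Phi\big((k+\tfrac12)h_0\big)-\int_0^\infty\Phi=\frac{h_0^2}{24}G_0(0)+O\Big(\frac{h_0^3}{\sigma^2}\Big).$$

The error is $O(\sigma\tau^{-3})$, and the same formula holds for $(-t)_+$. Since $0\le v-v_0\le q+r$, we also have $\int(v-v_0)(t)\,d\nu_0\ge-(q+r)\int\chi_0\ge-\epsilon(\delta)$. Finally, $\sigma G_0(0)\to(1-2\delta)\rho(u_0)$, and $S$ is bounded away from zero. This piece therefore contributes at least $K-\epsilon(\delta)S-o(S)$.

*Case 2: $\lambda_0=0$.* Here $K=o(S)$ by (3), and we omit $\chi_0$ from the construction.

In both cases, (12) gives $f_d(x)-\psi(x)\ge(1-\epsilon(\delta)-o(1))S$. Combining this with (16) and letting $\delta\to0$ proves (2). ∎

**Remark.** Step (vi) describes nearly worst-case distributions. Above $x$, the adversary concentrates the mass near $\xi$ just to the right of the lattice $x+\frac1n\mathbb Z$, with $n=\lceil1/h(\xi)\rceil$. This is the coarsest lattice that contains every jump of the cost and is too fine for the moments to detect. The requirement that $n$ be an integer produces the staircase. Below $x$ the picture is reflected. Close to $x$, the adversary uses a lattice of spacing about $h(x)$ that has $x$ midway between two of its points.

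## 3 Convex Approximation

### Main Result

Theorem 1 identifies the *price of rounding* at demand level $\xi$ as

$$\beta(\xi)=\frac12+\frac1{2\lceil1/h(\xi)\rceil}.$$

Shifting the shortage and the surplus by this amount gives the convex function

$$\hat f(x)=\mathbb E_{\mathbb P_0}\Big[q\big(\tilde\xi-x+\beta(\tilde\xi)\big)_++r\big(x-\tilde\xi+\beta(\tilde\xi)\big)_+\Big].$$

**Theorem 2.** *Under Assumptions (A1)–(A3), uniformly in $x$,*

$$f_d(x)=\hat f(x)+K(x)+o\big(1+K(x)\big).\tag{18}$$

*Moreover, under these assumptions:*

*(a) $f_d-\hat f\to0$ uniformly if and only if $d^2/(U-L)\to\infty$ in the bounded case, or $d/\sigma\to\infty$ in the normal case.*

*(b) $f_d-\psi\to0$ uniformly if and only if $d/(U-L)\to\infty$ in the bounded case, or $d/\sigma^2\to\infty$ in the normal case.*

*(c) In the normal case, suppose that $d/\sigma\to\infty$ and that eventually $(k-1)^2<d/(2\pi^2\sigma^2)<k^2$ for a fixed integer $k\ge1$. Then*

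$$f_d(x)=\mathbb E_{\mathbb P_0}\Big[q\Big(\tilde\xi-x+\frac{k+1}{2k}\Big)_++r\Big(x-\tilde\xi+\frac{k+1}{2k}\Big)_+\Big]+o(1).$$

**Remark.** Between the scales in (a) and (b) lies a long range in which further moments change $f_d$ by only $o(1)$, and rounding still costs the full unit found in [16]. This range is $\sqrt{U-L}\ll d\ll U-L$ in the bounded case. In the normal case it is $\sigma\ll d\le(1-\delta)2\pi^2\sigma^2$, for any fixed $\delta>0$.

Part (a) also applies to problem (1). Suppose the number of components is fixed, each satisfies the growth condition in (a), and (A1)–(A3) hold on the whole feasible set. Replacing each DR-SIR function by its $\hat f$ then changes the objective by $o(1)$ uniformly. The resulting problem has continuous recourse, and each of its optimal solutions is $o(1)$-optimal for (1).

### Proof of Theorem 2

Put $\kappa_x(\xi)=q\mathbf 1\{\xi>x\}+r\mathbf 1\{\xi<x\}$. All estimates below are uniform in $x$.

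**(i)** On each interval between consecutive integers, $v-v_0$ is nonnegative. Its mean there is $q/2$ to the right of zero and $r/2$ to the left. Comparing with the upper and lower Riemann sums of $\rho$ of mesh $1/\sigma$ gives

$$\psi(x)=\mathbb E_{\mathbb P_0}\big[v_0(\tilde\xi-x)+\tfrac12\kappa_x(\tilde\xi)\big]+o(1).$$

**(ii)** Since $\frac12\le\beta\le1$, the integrand of $\hat f$ equals $v_0(\xi-x)+\beta(\xi)\kappa_x(\xi)$ when $|\xi-x|>1$. Otherwise it differs from this by at most $q+r$, and that event has probability $O(1/\sigma)$. Hence $\hat f=\psi+R+o(1)$. As $R$ is bounded, Theorem 1 gives (18).

**(iii)** By (18) and (3), $f_d-\hat f\to0$ if and only if $\sigma/\tau^2\to0$, which is (a). By (2) and (3), $f_d-\psi\to0$ if and only if $\sigma/\tau\to0$, which is (b). In the normal case $1/h=\sqrt{d/(2\pi^2\sigma^2)}$, so (c) follows from (a). ∎

## 4 Numerical Illustration

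The numbers in this section are evaluations of the formulas and inequalities above.

For uniform demand, let $\alpha=d/(U-L)$. The identity $1/\lceil1/h\rceil=\sum_{k\ge1}\mathbf 1\{kh\ge1\}/(k(k+1))$ gives the average price of rounding as

$$\mathbb E_{\mathbb P_0}[\beta(\tilde\xi)]=\frac12+\frac12\sum_{k\ge1}\frac{\sqrt{\big(1-\alpha^2/(\pi k)^2\big)_+}}{k(k+1)}.$$

Table 1 shows that one moment per unit of support barely lowers it.

Table 1: Average price of rounding for uniform demand

| $\alpha$ | $\to0$ | $1$ | $2$ | $\pi$ | $2\pi$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\mathbb E_{\mathbb P_0}[\beta(\tilde\xi)]$ | 1.00 | 0.99 | 0.94 | 0.73 | 0.65 | 0.50 |

For normal demand, the first jump is already visible at $\sigma=10$, where $2\pi^2\sigma^2\approx1974$.

First let $d=1800$. Define $\nu$ as in step (iii) of the proof of Theorem 1, with $\chi=\rho$ and the lattice $t\in\mathbb Z$. Poisson summation and (10) with $y=\frac12$ give $|\int Q\,d\nu|\le\varepsilon\|Q\|_\rho$ for $\varepsilon=3\cdot10^{-14}$. With the resulting correction $\gamma$, the measure $\big(\nu+(1+\varepsilon-\gamma)\rho\,du\big)/(1+\varepsilon)$ lies in $\mathcal P_d$. It puts mass greater than $1-10^{-13}$ on $x+\mathbb Z$.

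Next let $d=2500$. Estimates (6) and (7) at $s=10\pi$ give $\|W_s-e^{isu}\|_{L^2(\mathbb P)}<2.5\cdot10^{-4}$. Hence $|\mathbb E_{\mathbb P}[e^{2\pi i\tilde\xi}]|<0.002$ for every $\mathbb P\in\mathcal P_d$. No such distribution can put mass $0.501$ on a translate of $\mathbb Z$.

## 5 Conclusions and Future Research

Under (A1)–(A3), the asymptotic cost of knowing only $d$ moments in simple integer recourse is governed by one length, the local resolution $h$. The kink contributes $(q+r)ph^2/24$, and each rounding costs $\frac12+1/(2\lceil1/h\rceil)$ units. The full unit in the mean–support model therefore persists until the number of moments is comparable to the length of the support or, for normal demand, to the variance.

We have not described the transition at the critical ratios excluded by (A2), nor decisions near the boundary of the support or far in the tails. Other unbounded reference distributions, such as the exponential, also remain open. So does non-separable integer recourse, where the relevant lattices have higher dimension.
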